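# The Approximation Threshold for a Sum of Nonnegative Sigmoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Udell and Boyd showed that the maximum of a sum of $n$ sigmoidal functions over a convex set is NP-hard to approximate within $n^{1-\epsilon}$. We give matching upper and lower bounds for nonnegative piecewise linear sigmoids over a polytope. Every constant multiple of $n/\log n$ is attainable in polynomial time. A ratio $o(n/\log n)$ is attainable if and only if circuit satisfiability can be decided in time subexponential in the number of inputs. The lower bound also holds when every term is the logistic function. For nondecreasing terms and ratios $\rho\ge\sqrt n$, we also determine the exponent of the best randomized running time. Up to polynomial factors and an arbitrarily small change in $\sigma$, this time is $e^{\sigma n/\rho}$, where $2^{\sigma k}$ is the best time for satisfiability of circuits with $k$ inputs. Both equivalences are unconditional, and the proofs do not use the PCP theorem.

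## 1 Introduction

### 1.1 Overview

Many allocation problems have returns that first accelerate and then saturate. Udell and Boyd (2015) grouped these problems under the name *sigmoidal programming* (SP) and gave a branch and bound method for them. They also proved that no polynomial time algorithm attains ratio $n^{1-\epsilon}$ unless P = NP.

Their theorem does not say which ratio can be attained, or how much time a better ratio costs. Their reduction cannot locate the threshold, because it starts from maximum independent set, which has polynomial time algorithms with ratio $o(n/\log n)$.

In this paper we compare SP directly with circuit satisfiability. For nonnegative terms, finding a $\rho$-approximate solution amounts to an arbitrary search over about $n/\rho$ bits. This places the polynomial time threshold at $n/\log n$, unless circuit satisfiability is subexponential. That assumption is stronger than P ≠ NP, but we prove that it is necessary. For nondecreasing terms and $\rho\ge\sqrt n$, randomized reductions in both directions show that the number of bits is asymptotically $(n/\rho)\log_2 e$, apart from an additive $O(\log n)$.

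### 1.2 Outline

We fix the model in §2 and review earlier work in §3. The theorems are stated in §4 and the algorithms in §5, and §6 lists open questions. Appendix A proves the upper bounds and Appendix B the lower bounds.

## 2 Problem definition

We study the problem

$$\begin{array}{ll}\text{maximize} & \sum_{i=1}^n f_i(x_i)\\ \text{subject to} & x\in\mathcal C,\end{array}\tag{1}$$

where $n\ge2$ and $\mathcal C\subseteq\prod_i[l_i,u_i]$ is nonempty, compact and convex. Each $f_i$ is *sigmoidal*: it is Lipschitz, convex on $[l_i,z_i]$ and concave on $[z_i,u_i]$ for some $z_i$. **We assume throughout that every $f_i$ is nonnegative.** The lower bounds remain valid without this restriction.

Write $p^\star$ for the optimal value. A feasible point is *$\rho$-approximate* if its value is at least $p^\star/\rho$. We use $\log$ for the binary logarithm and $[n]$ for $\{1,\dots,n\}$.

**Explicit instances.** An instance $I$ is *explicit* if $\mathcal C$ is given by rational linear inequalities and each $f_i$ is piecewise linear, given by rational breakpoints and values. Its bit length is $|I|$.

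**Standard sigmoids.** A function $f:\mathbf R\to[0,1]$ is a *standard sigmoid* if it is sigmoidal on bounded intervals and

$$f(-x)\le 1/x,\qquad f(x)\ge 1-1/x\qquad(x\ge1).$$

Examples are the logistic function, the normal distribution function, and the ramp $\min(1,\max(0,x))$. The ramp gives explicit instances.

**Circuits.** Circuits have NOT gates and binary AND and OR gates. We write $k$ for the number of inputs and $s\ge k$ for the number of nodes. A *formula* is a circuit in which each gate is used at most once.

Circuit satisfiability is *subexponential* if there is a constant $a$ such that, for every $\delta>0$, some deterministic algorithm decides it in time $O(2^{\delta k}s^a)$. We use the same term for formulas. The *exponent* $\sigma\in[0,1]$ is the infimum of those $\delta>0$ for which a bounded error randomized algorithm decides circuit satisfiability in time $2^{\delta k}\operatorname{poly}(s)$.

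## 3 Related work

**Independent set.** The theorem of Udell and Boyd rests on the hardness of independent set (Håstad 1999, Zuckerman 2007). Their reduction also works with the nonnegative term $\max(0,2x-1)$. It transfers the bound $n/2^{(\log n)^{3/4+\epsilon}}$ of Khot and Ponnuswami (2006), which assumes that NP has no randomized quasi-polynomial algorithms. This is the largest earlier hardness factor we know for explicit instances with nonnegative terms. The $O(n(\log\log n)^2/\log^3n)$ algorithm of Feige (2004) limits this route.

**Oracle bounds.** Brieden et al (2001) found the threshold $\sqrt{n/\log n}$ for maximizing the Euclidean norm over a convex body given by an oracle. For the objective $\sum_i x_i^2$ this is $n/\log n$. Their lower bound counts queries and does not apply to a polytope whose inequalities are given.

**Trading time for accuracy.** Our first algorithm adapts the partition method of Halldórsson (2000). The tradeoff $2^{n/\rho}$ is known for hereditary subset problems; see Bonnet et al (2015). Nearly matching lower bounds for independent set were derived from the exponential time hypothesis (ETH) by Chalermsook et al (2013). Our second algorithm samples a subset of an optimal solution, as in Fomin et al (2019).

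**Satisfiability.** ETH has reportedly been refuted, and we do not use it. The reported algorithms concern clauses of bounded width. They do not give time $2^{o(k)}$ for unrestricted CNF formulas, or time $2^{O(k^{1-\epsilon})}$ for 3-SAT (Kundu et al 2026, MIT Hardness Group 2026). A uniform version of subexponential circuit satisfiability is equivalent to FPT = W[P] (Abrahamson et al 1995).

**Techniques.** Umans (1999) used dispersers to create gaps in monotone minimum weight problems. Marx (2013) created gaps in monotone circuits by taking a conjunction over hash functions of a disjunction over hash values; see also Guruswami et al (2026). We use both ideas. Our tests come from group testing, where hashing the nodes of a prefix tree appears in Cheraghchi and Nakos (2020) and Price and Scarlett (2020). We carry out the search of such a tree inside a monotone circuit, and then inside a polytope, without losing the constant in the exponent.

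## 4 Complexity

**The polynomial time threshold.** Our main result is the following.

**Theorem 1.** *Consider deterministic algorithms for explicit instances of (1) with nonnegative terms.*

*(a) For every fixed $c>0$, a polynomial time algorithm has ratio at most $cn/\log n$ for all large $n$.*

*(b) A polynomial time algorithm with ratio $o(n/\log n)$ exists if and only if circuit satisfiability is subexponential.*

*(c) The "only if" direction holds for algorithms that only handle polytopes with at most three variables per inequality, with all terms equal to any one fixed standard sigmoid. If the data are further restricted to integers of magnitude $O(n^3)$, such an algorithm still makes formula satisfiability subexponential.*

**The cost of a better ratio.** Let $\sigma_{\rm SP}$ be the infimum of those $\delta>0$ for which a randomized algorithm with running time $e^{\delta n/\rho}\operatorname{poly}(|I|)$ does the following. Given an explicit instance with nonnegative nondecreasing terms and an integer $\rho\in[\sqrt n,n]$, it finds a $\rho$-approximate point with probability at least $2/3$.

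**Theorem 2.** $\sigma_{\rm SP}=\sigma$.

Thus every base larger than $e$ is attainable. No base smaller than $e$ is attainable unless circuit satisfiability has a randomized algorithm with running time $(2-\epsilon)^k\operatorname{poly}(s)$ for some $\epsilon>0$.

**Hardness from 3-SAT.** The same construction gives a deterministic gap that does not weaken as $n$ grows.

**Theorem 3.** *There are a constant $C$ and a deterministic algorithm with the following property. Given a circuit with $k\ge2$ inputs and $s$ nodes, and an integer $n\ge s^C$, it outputs a polytope in $\mathbf R^n$ in time $\operatorname{poly}(n)$. When all terms equal a standard sigmoid, $p^\star\ge n/2$ if the circuit is satisfiable, and $p^\star\le k^C$ otherwise.*

Taking $n$ to be a large power of $s$ recovers the theorem of Udell and Boyd. Taking $n=2^{\lceil\sqrt k\rceil}$ shows that a polynomial time algorithm with ratio $n/\log^{2C+1}n$ would decide 3-SAT in time $2^{O(\sqrt k)}$.

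## 5 Method

The algorithms apply to any $\mathcal C$ for which convex subproblems can be solved. They also need the superlevel sets of each $f_i$ and its maximum over an interval. For explicit instances, all these operations take polynomial time.

**Subproblems.** The set $\{f_i\ge\tau\}$ is a union of at most two closed intervals. Indeed, each of its components in $[l_i,z_i]$ contains $l_i$ or $z_i$, and its part in $[z_i,u_i]$ is an interval.

A *subproblem* assigns levels $\tau_i$ to some coordinates, chooses an interval of $\{f_i\ge\tau_i\}$ for each, and asks for a point of $\mathcal C$ with coordinates in those intervals. This is a convex feasibility problem. By nonnegativity, every solution has value at least $\sum_i\tau_i$.

**Scale.** Minimizing and maximizing each coordinate over $\mathcal C$ lets us compute $F=\max_i\max_{x\in\mathcal C}f_i(x_i)$. Then $F\le p^\star\le nF$. We may assume $F>0$.

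**Algorithm 1** (block search)

> **given** an integer $\rho\in[2,n]$
>
> **partition** $[n]$ into $g=\lfloor\rho/2\rfloor$ blocks of size at most $b=\lceil n/g\rceil$
>
> **for** each block $B$, each $\tau=2^jF\in[F/(4n^2),nF]$ with $j\in\mathbf Z$, and each $d\in\mathbf Z_+^B$ with $\sum_i d_i\le4b$, **solve** all subproblems with levels $(d_i\tau)_{i\in B}$
>
> **return** the best point found

**Sampling.** When the terms are nondecreasing, each superlevel set is a single interval, and one common level suffices. For each $r\in[n]$ and each $\tau\in\{jF/n^3:j\in[n^3]\}$, we repeatedly draw a random set of $r$ coordinates and impose level $\tau$ on all of them. For fixed $\epsilon>0$, large $n$ and $\rho\ge\sqrt n$, Lemma 2 shows that $e^{(1+\epsilon)n/\rho}\operatorname{poly}(n)$ draws suffice with high probability.

## 6 Conclusion and future work

For explicit instances with nonnegative terms, improving on the order $n/\log n$ is equivalent to deciding circuit satisfiability in subexponential time. Our results leave the following questions open.

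**Gentle sigmoids.** Even in Theorem 1(c), the variables range over intervals polynomially longer than the rising part of the sigmoid. What is the threshold for a fixed function on a fixed interval?

**Other exponents.** Theorem 2 concerns nondecreasing terms and $\rho\ge\sqrt n$, and its hard instances use a term that depends on $n$. We do not know the exact exponent for nonmonotone terms, for the logistic function, or for constant $\rho$.

## A Approximation guarantees

Let $x^\star$ be optimal and put $a_i=f_i(x_i^\star)$.

**Lemma 1.** *Some feasible subproblem of Algorithm 1 has $\tau\sum_i d_i\ge p^\star/\rho$. For fixed $B$ and $\tau$, the subproblems can be encoded by $6b\le30n/\rho$ bits.*

*Proof.* Some block has $P=\sum_{i\in B}a_i\ge p^\star/g\ge2p^\star/\rho$. Since $F/n\le P\le nF$, the algorithm tries a value $\tau\in[P/(4b),P/(2b)]$. Put $d_i=\lfloor a_i/\tau\rfloor$. Then $\sum_i d_i\le4b$ and

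$$\tau\sum_i d_i\ge P-b\tau\ge P/2\ge p^\star/\rho.$$

The intervals containing the $x_i^\star$ give a feasible subproblem.

Writing $d$ in unary with separators takes at most $5b$ bits, and the interval choices take $b$ bits. Finally, $g\ge\rho/4$ gives $b\le5n/\rho$. □

Algorithm 1 therefore solves $O(2^{30n/\rho}n\log n)$ subproblems. Taking $\rho=\lfloor cn/\log n\rfloor$ proves Theorem 1(a).

*Proof of the "if" direction of Theorem 1(b).* Suppose circuit satisfiability is subexponential. By fixing inputs one at a time, we obtain for each $\delta>0$ a program $\Pi_\delta$ that finds a satisfying assignment, if there is one, in $C_\delta2^{\delta k}s^{c_1}$ steps. The constant $c_1$ is independent of $\delta$. We combine these programs by universal search (Levin 1973).

For each positive integer $j\le\log n$, set $\rho=\max(2,\lfloor n/(j\log n)\rfloor)$. For each $B$, each $\tau$ and each total $d_0\le4b$, build a circuit that accepts the codes of feasible subproblems with $\sum_i d_i=d_0$. Linear programming is in P, so these circuits have size at most $|I|^{c_2}$ for a constant $c_2$.

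On each circuit, run the first $\lfloor\log n\rfloor$ programs of a fixed enumeration for $n^2|I|^{c_1c_2}$ steps each. Solve the subproblem given by every valid output, and return the best point found. This takes polynomial time.

Fix $j$ and let $\delta=1/(31j)$. For large $n$, the circuits for this $j$ have at most $31j\log n$ inputs, $\Pi_\delta$ is among the programs run, and $C_\delta\le n$. Hence $\Pi_\delta$ finishes in time, and Lemma 1 gives ratio at most $n/(j\log n)$. Since $j$ was arbitrary, the ratio is $o(n/\log n)$. □

**Lemma 2.** *Fix $\epsilon>0$, and let $n$ be large and $\sqrt n\le\rho\le n$. Some pair $(r,\tau)$ used in sampling has $r\tau\ge p^\star/\rho$, and with probability at least $e^{-(1+\epsilon)n/\rho}/n$, a uniformly random set of $r$ coordinates has $a_i\ge\tau$ for all its members.*

*Proof.* Order the coordinates so that $a_1\ge\dots\ge a_n$. Put $\beta=(1+\epsilon)n/\rho$ and $\gamma=1-e^{-\epsilon/2}$. For $m\in[n]$, define

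$$\ell_m=\ln\frac{n}{(1-\gamma)m},\qquad r_m=\left\lceil\left(\frac1{\gamma m}+\frac{\ell_m}{\beta}\right)^{-1}\right\rceil.$$

Then $1\le r_m\le m$, $r_m-1\le\gamma m$ and $(r_m-1)\ell_m\le\beta$. A random set of $r_m$ coordinates lies in $[m]$ with probability

$$\prod_{j=0}^{r_m-1}\frac{m-j}{n-j}\ \ge\ \frac1n e^{-(r_m-1)\ell_m}\ \ge\ \frac{e^{-\beta}}n.$$

Since $\sum_m\ln(n/m)\le n$ and $\rho\ge\sqrt n$, for large $n$ we have

$$R:=\sum_m\frac1{r_m}\le\frac{1+\ln n}{\gamma}+\frac{1+\epsilon/2}{1+\epsilon}\,\rho\le(1-1/n)\rho.$$

The identity $p^\star=\sum_m(r_ma_m)/r_m$ gives an $m$ with $r_ma_m\ge p^\star/R$. In particular, $F/n^2\le a_m\le F$. Round $a_m$ down to a multiple $\tau$ of $F/n^3$. Then $\tau\ge(1-1/n)a_m$, so $r_m\tau\ge p^\star/\rho$. □

*Proof that $\sigma_{\rm SP}\le\sigma$.* Fix $\delta>\sigma$ and $\epsilon>0$. Algorithm 1 handles bounded $n$. For each pair $(r,\tau)$, encode the sets of $r$ coordinates by their lexicographic ranks, using $w=\lceil\log\binom nr\rceil$ bits. For the pair in Lemma 2, a fraction at least $\pi=e^{-\beta}/(2n)$ of all strings encode feasible subproblems.

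Choose $k=\beta\log e+O(\log n)$ with $2^k\pi\ge10$, and draw a uniformly random affine map $\mathbf F_2^k\to\mathbf F_2^w$. Its values are uniform and pairwise independent. By Chebyshev's inequality, one of them encodes a feasible subproblem with probability at least $9/10$.

Composing the map with the feasibility check gives a circuit with $k$ inputs and size $\operatorname{poly}(|I|)$. By repetition and by fixing inputs one at a time, we find a satisfying assignment, if there is one, with probability at least $9/10$. The time is

$$2^{\delta k}\operatorname{poly}(|I|)=e^{\delta(1+\epsilon)n/\rho}\operatorname{poly}(|I|).$$

Do this for all $n^4$ pairs and return the best point. Letting $\delta\downarrow\sigma$ and $\epsilon\downarrow0$ proves the claim. □

## B Hardness of approximation

We first turn a circuit $\phi$ into a monotone circuit that accepts a very small set if $\phi$ is satisfiable, and only large sets otherwise. We then construct tests that small sets often pass and large sets rarely pass. Finally, we build a polytope on which the objective counts passed tests.

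A *monotone* circuit has only AND gates, OR gates and constants. We identify its input $(w_v)_{v\in[N]}$ with a set $W\subseteq[N]$. The notation $\mathbf 1[\cdot]$ denotes a truth value.

A monotone circuit $M$ is a *$(D,\eta)$-encoding* of $\phi$ if it accepts $[N]$ and:

- if $\phi$ is satisfiable, $M$ accepts some set of size at most $D$;
- if $\phi$ is unsatisfiable, $M$ rejects every set of size at most $\eta N$.

For $\eta<1$, acceptance of $[N]$ can always be arranged by replacing $M$ with $M\vee\bigwedge_v w_v$. We do this without further mention.

**Sketches.** For $U\subseteq\{0,1\}^j$ with $1\le j\le k$, let $\lambda(U)$ be the vector of $2j$ bits

$$\lambda(U)_{i,\nu}=\mathbf 1[\text{some }u\in U\text{ has }u_i=\nu].$$

Let $\psi(u,W)$ be a circuit in which no NOT gate depends on $W$. Pushing negations to the inputs gives a monotone circuit $\tilde\psi$, of at most twice the size, with $\tilde\psi(\lambda(\{u\}),W)=\psi(u,W)$. This operation takes formulas to formulas.

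Given $L$, choose a prime $q$ with $kL^2<q\le2kL^2$. For $\alpha\in\mathbf F_q$, put $h_\alpha(u)=\sum_i u_i\alpha^{i-1}$. Two distinct strings of the same length collide for fewer than $k$ values of $\alpha$. So if $|U|\le L$, some $h_\alpha$ is injective on $U$.

The *sketch* $\operatorname{sk}(U)$ consists of the vectors $z_{\alpha,c}=\lambda(U\cap h_\alpha^{-1}(c))$ for $\alpha,c\in\mathbf F_q$. Define the monotone circuit

$$X_\psi(z,W)=\bigwedge_\alpha\bigvee_c\Big((z_{\alpha,c,1,0}\vee z_{\alpha,c,1,1})\wedge\tilde\psi(z_{\alpha,c},W)\Big).$$

Then

$$X_\psi(\operatorname{sk}(U),W)\ge\mathbf 1[\exists u\in U:\psi(u,W)],\quad\text{with equality if }|U|\le L.\tag{2}$$

For the inequality, take $c=h_\alpha(u)$ for a witness $u$ and use monotonicity. For equality, take an injective $h_\alpha$. An empty class then contributes $0$, and a class $\{u\}$ contributes $\psi(u,W)$.

**Searching a tree.** A *labeling* assigns a set $\Gamma(u)\subseteq[N]$ to each nonempty string $u$ of length at most $k$. We require it to be computed by given circuits of size $\operatorname{poly}(k,N)$. A string *survives* in $W$ if $\Gamma(u')\subseteq W$ for each of its nonempty prefixes $u'$, including itself. Let $U_j(W)$ be the set of survivors of length $j$.

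**Lemma 3.** *Given $\phi$, $\Gamma$ and $L$, one can build in time $\operatorname{poly}(s,N,L)$ a monotone circuit with the following properties. It accepts $W$ if a satisfying assignment survives in $W$. It rejects $W$ if $\phi$ is unsatisfiable and $|U_j(W)|\le L$ for all $j$.*

*Proof.* Bit $(\alpha,c,i,\nu)$ of $\operatorname{sk}(U_{j+1}(W))$ equals $\mathbf 1[\exists u\in U_j(W):\psi(u,W)]$, where

$$\psi(u,W)=\bigvee_{a\in\{0,1\}}\Big(\mathbf 1[h_\alpha(ua)=c,\ (ua)_i=\nu]\wedge\bigwedge_{v\in[N]}\big(\mathbf 1[v\notin\Gamma(ua)]\vee w_v\big)\Big).$$

No negation here depends on $W$. With $u$ empty, these expressions compute $z^1=\operatorname{sk}(U_1(W))$ monotonically. For $j\ge1$, compute each bit of $z^{j+1}$ as $X_\psi(z^j,W)$, using the corresponding $\psi$. Output $X_\phi(z^k,W)$.

By (2) and induction, $z^j\ge\operatorname{sk}(U_j(W))$ for all $j$. Equality holds throughout if every level has at most $L$ survivors. One more application of (2) gives both claims. There are $O(k^2q^2)$ bits in all, and each needs polynomially many new gates. □

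**Extractors.** Let $N$ be a power of two. A map $\operatorname{Ext}:\{0,1\}^b\times[d]\to[N]$ is a *$\kappa$-extractor* if its output is within total variation distance $1/4$ of uniform whenever its arguments are independent, the first has min-entropy at least $\kappa$, and the second is uniform.

We use two published constructions. Both are computable in polynomial time and, by truncating the output, allow any $N\le2^{\kappa/2}$.

- For every integer $1\le\kappa\le b$, one can take $d=b^{O(1)}$ (Guruswami et al 2009).
- For fixed $t$, large $b$ and $\kappa=b/t$, one can take $d=O(b)$ (Zuckerman 2007).

The definition implies that

$$|W|\le N/2\quad\Longrightarrow\quad\big|\{u:\operatorname{Ext}(u,[d])\subseteq W\}\big|<2^\kappa.\tag{3}$$

Otherwise, a uniform $u$ from this set would give an output supported on $W$.

**Lemma 4.** *Let $\phi$ have $k\ge2$ inputs and $s$ nodes, and let $N\ge2$ be a power of two.*

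*(a) For fixed $0<\eta<1/2$, a randomized algorithm builds a $(k,\eta)$-encoding in time $\operatorname{poly}(s,N)$, with probability at least $1-2^{-N}$.*

*(b) A deterministic algorithm builds a $(k^{O(1)},1/2)$-encoding in time $\operatorname{poly}(s,N)$.*

*(c) Fix an integer $t\ge1$. If $k$ is a large multiple of $t^2$ and $N\le2^{k/(2t^2)}$, a deterministic algorithm builds a $(C_tk,1/2)$-encoding with at most $2^{6k/t}s$ nodes, where $C_t$ depends only on $t$. Its running time is polynomial in this bound, with degree independent of $t$. If $\phi$ is a formula, so is the encoding.*

*Proof.* (a) Choose an integer $L=O(N)$ with $L\ge N/(1/2-\eta)^2$. Let $\Gamma(u)=\{g(u)\}$, where the values of $g$ are uniform on $[N]$ and $2L$-wise independent. To obtain $g$, represent the strings by distinct elements of the field with $2^{k+1}N$ elements, evaluate a random polynomial of degree less than $2L$, and keep $\log N$ bits.

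Fix $W$ with $|W|\le\eta N$. Explore the tree of strings breadth first, querying $g$ at the children of the root and of each survivor of length less than $k$. If there are at least $L$ nonempty survivors, then $L$ of the first $2L$ queries land in $W$. The queries are distinct, so their answers are independent and uniform. By Hoeffding's inequality, this event has probability at most

$$\exp\big(-4L(1/2-\eta)^2\big)\le e^{-4N}.$$

Take a union bound over $W$ and apply Lemma 3. A satisfying assignment survives in the set of labels of its $k$ prefixes.

(b) Let $L=N^2$. If $L>2^k$, take every $\Gamma(u)$ empty. Otherwise use the first extractor with $b=k$ and $\kappa=\log L$, and put $\Gamma(u)=\operatorname{Ext}(u0\cdots0,[d])$. By (3), each level has at most $L$ survivors when $|W|\le N/2$. The prefixes of an assignment have at most $kd$ labels in total. Apply Lemma 3.

(c) Use the second extractor with $b=k/t$ and $\kappa=b/t$, and take $L=2^\kappa$. Let

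$$U(W)=\{u\in\{0,1\}^b:\operatorname{Ext}(u,[d])\subseteq W\}.$$

Each bit of $z=\operatorname{sk}(U(W))$ is a disjunction of at most $2^b$ conjunctions of $d$ inputs. Define

$$M(W)=\bigwedge_\alpha\ \bigvee_{c_1,\dots,c_t\in\mathbf F_q}\tilde\phi(z_{\alpha,c_1},\dots,z_{\alpha,c_t}),$$

computing a fresh copy of each bit of $z$ whenever it is used. Since $q^{t+1}\le(2k)^{t+1}2^{4b}$, the size is $O(q^{t+1}s2^bd)$, which is at most $2^{6b}s$ for large $k$.

Suppose the blocks $y^1,\dots,y^t\in\{0,1\}^b$ form a satisfying assignment. Taking $c_j=h_\alpha(y^j)$ shows that $M$ accepts $\bigcup_j\operatorname{Ext}(y^j,[d])$. This set has size at most $td\le C_tk$.

Suppose instead that $\phi$ is unsatisfiable and $|W|\le N/2$. By (3), some $h_\alpha$ is injective on $U(W)$. For this $\alpha$, each $z_{\alpha,c}$ is at most $\lambda(\{u\})$ for some string $u$. Every term of the disjunction is therefore at most a value of $\phi$, so $M(W)=0$. □

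**Tests.** A *test* is a set $T\subseteq[N]$. A set $W$ *passes* it if $W\cap T=\emptyset$.

**Lemma 5.** *Given positive integers $D$ and $\ell$, let $B$ and $Q$ be the least powers of two with $B\ge8D$ and $Q\ge2B\ell$, and put $N=Q^2B=O(D^3\ell^2)$. For any positive multiple $m\le2^\ell$ of $B$, one can build $m$ nonempty tests in time $\operatorname{poly}(m,N)$ such that:*

- *every set of size at most $D$ passes at least $7m/8$ tests;*
- *every set of size greater than $N/2$ passes fewer than $32D$ tests.*

*Proof.* Let $G=\mathbf F_2^{\log B}$, identify $[N]$ with $\mathbf F_Q^2\times G$, and fix a surjective $\mathbf F_2$-linear map $\pi:\mathbf F_Q\to G$. Choose $m/B$ distinct polynomials $P$ of degree less than $\ell$ with coefficients in $\{0,1\}$. For each such $P$ and each $c\in G$, form the test

$$T_{P,c}=\{(\alpha,\beta,\,c+\pi(\beta P(\alpha))):\alpha,\beta\in\mathbf F_Q\}.$$

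Each element lies in exactly $m/B$ tests, which proves the first claim.

Each test has $Q^2$ elements. Distinct tests with the same $P$ are disjoint. Tests with different polynomials share at most $Q^2(\ell/Q+1/B)\le3Q^2/(2B)$ elements. By the Cauchy–Schwarz inequality, any $r=2B<32D$ tests cover at least

$$\frac{(rQ^2)^2}{rQ^2+r^2\cdot3Q^2/(2B)}=\frac N2$$

elements. This proves the second claim. □

**The polytope.** Let $M$ be a monotone circuit with $S$ nodes, including its $N$ inputs. Define $P_M\subseteq[0,1]^S$ with one variable $\xi_a$ per node, as follows:

- for $a=b\wedge c$, impose $\xi_a\le\xi_b$ and $\xi_a\le\xi_c$;
- for $a=b\vee c$, impose $\xi_a\le\xi_b+\xi_c$;
- fix the constants at their values and the output at $1$.

Let $K=2^S$, or $K=S$ if $M$ is a formula. Unfolding $M$ into a tree produces at most $K$ leaves.

**Lemma 6.** *If $M$ accepts $W$, its node values on $W$ form a point of $P_M$. Conversely, if $\xi\in P_M$, then $M$ accepts $W(\xi)=\{v\in[N]:\xi_v\ge1/K\}$.*

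*Proof.* The first claim is immediate. For the second, let $\mu<1/K$ be the largest $\xi_v$ over inputs $v\notin W(\xi)$, or $0$ if there are none. By induction, a node $a$ that is false on $W(\xi)$ and has $j$ leaves below it satisfies $\xi_a\le j\mu$. A false output would give $1\le K\mu<1$. □

**Lemma 7.** *Let $D,\ell,N$ be as in Lemma 5. Let $M$ be a $(D,1/2)$-encoding of $\phi$ with $N$ inputs and $S$ nodes, and suppose $8S\le n\le2^\ell$. In time $\operatorname{poly}(n)$ one can build a nonempty polytope in $\mathbf R^n$ with the following properties when all terms equal a standard sigmoid.*

- *If $\phi$ is satisfiable, then $p^\star\ge n/2$.*
- *Otherwise, every feasible point has fewer than $32D$ coordinates above $-n$, and $p^\star\le32D$.*

*Each inequality has at most three variables and integer data of magnitude $O(n^2K)$.*

*Proof.* Let $m$ be the largest multiple of $B$ not exceeding $n-S$. Since $B\le N\le S$, we have $m\ge3n/4$. Take the tests $T_1,\dots,T_m$ of Lemma 5. Impose $\xi\in P_M$ and

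$$n-2nK\le x_i\le n-2nK\xi_v\qquad(i\in[m],\ v\in T_i).$$

Eliminate $\xi$ by the substitution $x_{m+a}=\xi_a-n-1$ for $a\in[S]$, and fix any remaining coordinates at $-n$. The polytope is nonempty because $M$ accepts $[N]$.

If $\phi$ is satisfiable, let $\xi$ be the node values on an accepted set of size at most $D$. Put $x_i=n$ for passed tests and $x_i=n-2nK$ for the others. The value is at least $(7m/8)(1-1/n)\ge n/2$.

If $\phi$ is unsatisfiable, Lemma 6 gives $|W(\xi)|>N/2$ at every feasible point. So $W(\xi)$ passes fewer than $32D$ tests. The coordinates of failed tests, and all coordinates after the first $m$, are at most $-n$. Together these contribute at most $1$, so $p^\star\le32D$. □

Given a feasible point whose ratio is below $n/(64D)$, we can therefore decide $\phi$ by counting its coordinates above $-n$. No evaluation of the sigmoid is needed.

**The lower bounds.** We now complete the three theorems.

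*Proof of Theorem 1(c) and the "only if" direction of (b).* Suppose a polynomial time algorithm has ratio $o(n/\log n)$. Fix $t\ge6$. Given $\phi$, add fewer than $t^2$ dummy inputs so that $t^2$ divides $k$. If $s\ge2^k$, or if $k$ is below a constant depending on $t$, exhaustive search takes polynomial time.

Otherwise take $D=C_tk$ and $\ell=2k+3$ in Lemma 5. Then $N=O(k^5)$, so Lemma 4(c) applies. Use Lemma 7 with

$$n=8\cdot2^{6k/t}s\le2^\ell.$$

Since $\log n\ge6k/t$, the gap satisfies

$$\frac{n}{64D}\ge\frac{n}{12\,tC_t\log n}.$$

For large $k$ this exceeds the ratio of the algorithm. We thus decide $\phi$ in time $O(n^a)=O(2^{6ak/t}s^a)$, where $a$ is independent of $t$. As $t$ is arbitrary, circuit satisfiability is subexponential.

If $\phi$ is a formula, then $K=S\le n$, so the data have magnitude $O(n^3)$. □

*Proof of Theorem 3.* Take $D=k^{O(1)}$ from Lemma 4(b), and $\ell=\lceil\log n\rceil$. The encoding has $S\le(s\log n)^{O(1)}$ nodes. For a large enough constant $C$, we have $32D\le k^C$, and $n\ge s^C$ implies $8S\le n$. Apply Lemma 7. □

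*Proof that $\sigma\le\sigma_{\rm SP}$.* Fix $\delta>\sigma_{\rm SP}$ and $0<\epsilon\le1/20$ with $1/\epsilon$ an integer. We may assume that $k$ is large, and $o(1)$ refers to $k\to\infty$.

Let $\eta=2^{-(1+\epsilon)}$, and let $N$ be the least power of two with $N\ge s^2$. With probability $1-o(1)$, Lemma 4(a) gives a $(k,\eta)$-encoding $M$ with $S=\operatorname{poly}(s)$ nodes. Set

$$n=\max(S/\epsilon,s^4),\quad m=n-S,\quad J=\epsilon^{-2},\quad H=nS,\quad r=\left\lceil\frac{(1+2\epsilon)k\ln2}{\epsilon}\right\rceil.$$

Draw tests $T_{ij}$ for $i\in[m]$ and $j\in[J]$, putting each element in each test independently with probability $\epsilon/k$. Let $Z_i(W)$ be the largest $j\in\{0,\dots,J\}$ such that $W$ passes $T_{i1},\dots,T_{ij}$.

A single term will measure $Z_i$. Let $f$ be the piecewise linear function on $[-1,-2^{-JH}]$ with breakpoints and values

$$f(-2^{-h})=h/H,\qquad h=0,1,\dots,JH.$$

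Successive slopes double, so $f$ is convex and hence sigmoidal. It is also nonnegative and increasing. Consider the problem

$$\begin{array}{ll}\text{maximize}&\sum_{i=1}^m f(x_i)\\ \text{subject to}&\xi\in P_M,\quad -1\le x_i\le-2^{-JH},\\ &x_i\le-2^{-(j-1)H}\xi_v\quad(i\in[m],\ j\in[J],\ v\in T_{ij}).\end{array}$$

Give each $\xi_a$ the zero function. This is an explicit instance with $n$ variables and length $\operatorname{poly}(s)$.

Suppose $\phi$ is satisfiable, and fix an accepted set $W$ with $|W|\le k$ before drawing the tests. Its node values, together with $x_i=-2^{-HZ_i(W)}$, form a feasible point of value $\sum_iZ_i(W)$. The set $W$ passes each test independently with probability at least $1-\epsilon$, so

$$\mathbf E\,Z_i(W)\ge\sum_{j=1}^J(1-\epsilon)^j\ge\frac{(1-\epsilon)(1-e^{-1/\epsilon})}{\epsilon}\ge\frac{1-2\epsilon}{\epsilon}.$$

The $Z_i(W)$ are independent and bounded by the constant $J$, and $m\ge(1-\epsilon)n$. By Hoeffding's inequality, with probability $1-o(1)$,

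$$p^\star\ge(1-4\epsilon)n/\epsilon.\tag{4}$$

Suppose instead that $\phi$ is unsatisfiable. Any $r$ specified tests leave each element uncovered independently, with probability at most $e^{-r\epsilon/k}\le2^{-(1+2\epsilon)}$. Write the last quantity as $\eta-\zeta$, where $\zeta>0$ is a constant. The probability that some $r$ tests leave more than $\eta N$ elements uncovered is at most

$$(nJ)^re^{-2\zeta^2N}=o(1),$$

because $r\ln(nJ)=O(s\log s)$ and $N\ge s^2$.

Outside this event, take any feasible point and let $W=W(\xi)$. Lemma 6 gives $|W|>\eta N$, so $W$ passes fewer than $r$ tests and $\sum_iZ_i(W)\le r-1$. If $Z_i(W)<J$, the first failed test forces $x_i\le-2^{-HZ_i(W)-S}$. Therefore $f(x_i)\le Z_i(W)+1/n$, and this also holds when $Z_i(W)=J$. Summing gives

$$p^\star\le r.\tag{5}$$

Let $\rho$ be the largest integer with $\rho r<(1-4\epsilon)n/\epsilon$. For large $k$,

$$\sqrt n\le\rho\le n,\qquad n/\rho\le(1+10\epsilon)k\ln2.$$

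By (4) and (5), a $\rho$-approximate point has value greater than $r$ exactly when $\phi$ is satisfiable. After a constant number of repetitions, we decide $\phi$ with bounded error in time

$$e^{\delta n/\rho}\operatorname{poly}(s)\le2^{\delta(1+10\epsilon)k}\operatorname{poly}(s).$$

Letting $\delta\downarrow\sigma_{\rm SP}$ and $\epsilon\downarrow0$ gives $\sigma\le\sigma_{\rm SP}$. With Appendix A, this proves Theorem 2. □
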